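# Optimal Embedding Learning Rate in Transformers: A Proof of the $\sqrt d$-Rule Near Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a large language model requires choosing how the learning rate (LR) of each layer scales with the width $d$. With Adam, the Maximal Update Parametrization ($\mu$P) makes the embedding LR $d$ times larger than the hidden LR, while standard practice makes them equal. Hayou and Liu argued from one sign-descent step in a two-layer linear model that the ratio should be $\sqrt d$ when the vocabulary size $m$ is large. They left open whether this rule is optimal. We prove that it is, in the noise-dominated stage near convergence, for a deep Transformer trained by minibatch Adam on cross-entropy. The data come from a Gaussian teacher Transformer with Zipfian token frequencies, and training starts near the teacher. For $m\ge C_0d$, we determine up to factors $d^{o(1)}$ the number of examples needed for *every* choice of embedding, hidden and output LRs. If the last two are equal and the schedule is constant, the cost of a ratio $r$ is $md\cdot\max(r/\sqrt d,\sqrt d/r)$. Both conventional ratios therefore lose a factor $\sqrt d$. No assignment of LRs to individual parameters improves on the $\sqrt d$-rule. For arbitrary $m$, the ratio $\sqrt{d+d^2/m}$ is optimal, which interpolates between $\mu$P and the $\sqrt d$-rule.

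## 1 Introduction

Large language models are too expensive to tune at full size. Their hyperparameters are usually tuned on small models and extrapolated by a scaling rule. Such rules are derived by requiring features to move by a prescribed amount in the first few steps. They are used, however, to reach a low loss after a long run.

The difference matters most for the embedding layer, where three incompatible rules are in use. The ratio of embedding LR to hidden LR is $1$ in the standard parametrization (SP), $d$ in $\mu$P [2], and $\sqrt d$ in the Large Vocabulary Parametrization (LVP) of Hayou and Liu [1]. The last rule is supported by experiments and by a one-step calculation in a linear model without hidden layers. Three questions remain open in [1]. Does the rule hold for Transformers and long runs? Is it optimal? Should an optimal rule also use token frequencies? We answer them for training near convergence.

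**Scaling rules and related works.** The theory of $\mu$P keeps the vocabulary and the number of steps fixed as $d\to\infty$ [2, 3]. Kosson et al. [7] observe that its alignment assumptions hold only early in training. The empirical evidence is divided. Blake et al. [4] report an embedding LR decreasing like $d^{-1/2}$. Everett et al. [5] and Kalra and Barkeshli [6] obtain good transfer with the $\mu$P ratio, even at the SP output scale.

Rigorous results on loss-optimal LRs concern simpler settings. They cover linear and polynomial MLPs after a fixed number of gradient steps [8, 9], sketched linear regression over long horizons [9], and linear bigram models, which have no width [10]. Closest to our approach, Wang et al. [11] measure the diagonal of the Fisher matrix in each block of a Transformer, bound it from above, and use it to guide the tuning of blockwise LRs. To our knowledge, no earlier work determines loss-optimal layerwise exponents for a deep Transformer.

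We make three contributions.

- For large vocabularies, we prove matching upper and lower bounds on the sample cost of all blockwise LRs, under constant, linear or cosine schedules (Theorem 1). When the hidden and output layers share an LR, the LR exponents of LVP are the unique optimal ones (Corollary 1).
- We show that per-parameter LRs, including frequency-dependent ones, gain at most a factor $d^{o(1)}$ over this rule.
- We give an optimal rule for every vocabulary size (Theorem 2). It reduces to $\mu$P for a bounded vocabulary.

The main technical result is that each of the three parameter groups has a constant fraction of directions whose effect the other two groups cannot reproduce (Proposition 2).

## 2 Transformers, Parametrizations and Training

We consider a pre-norm decoder with $L$ blocks. For a context $x\in[m]^S$,

$$
\begin{cases}
Y_0(x)=(E_{x_s})_{s\le S}\in\mathbb R^{S\times d},\\
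Y_l(x)=Y_{l-1}(x)+\Psi_l(\bar Y_{l-1}(x))\,O_l,\qquad l=1,\dots,2L,\\
f(x)=h(x)W+\log\alpha .
\end{cases}\tag{1}
$$

The bar rescales each row to norm $\sqrt d$ (RMSNorm without gains), and $h(x)$ is the last row of $\bar Y_{2L}(x)$. For odd $l$, $\Psi_l$ is causal softmax attention with $d/d_h$ heads of dimension $d_h$, with or without rotary embeddings. For even $l$, it is a SwiGLU layer with $4d$ neurons, $\Psi_l(\bar Y)=\mathrm{silu}(\bar YA_l)\odot\bar YV_l$. The probability vector $\alpha$ of token frequencies is a fixed output bias. The model predicts $p_\theta(\cdot|x)=\mathrm{softmax}f(x)$.

All weights are trained. They form three groups $b\in\{E,H,W\}$: the embedding, the hidden matrices and the output matrix. Their sizes are $n_E=n_W=md$ and $n_H=\Theta(d^2)$.

**Teacher and data.** The teacher $\theta^*$ has independent centered Gaussian entries with standard deviations

$$\sigma_E=1,\qquad \sigma_H=d^{-1/2},\qquad \sigma_W\in[d^{-1},d^{-1/2}].$$

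The two ends of the last range are the output scales of $\mu$P and SP. An example is a context $x\sim\mathcal D$ with a next token drawn from $p_{\theta^*}(\cdot|x)$. The excess cross-entropy is $\mathcal E(\theta)=\mathbb E_x\,\mathrm{KL}(p_{\theta^*}(\cdot|x)\,\|\,p_\theta(\cdot|x))$.

**Assumption 1 (Heavy-tailed frequencies).** For some $\Gamma\ge1$, we have $\alpha_k\ge(\Gamma m)^{-1}$ for all $k$ and $\mathcal D(x)\ge(\Gamma m)^{-S}$ for all $x$.

Independent tokens with $\alpha_k\propto k^{-a}$ satisfy this with $\Gamma=m^{(a-1)_+}(1+\log m)$. In particular, Zipf's law ($a=1$) gives a logarithmic $\Gamma$.

**Training.** We start from $\theta_0=\theta^*+\delta\xi$, where $\xi$ is an independent copy of the teacher and $\delta$ is small. Proposition 2 shows that the three groups then contribute comparably to the initial loss. We run $T$ steps of bias-corrected Adam, with parameters $\beta_1,\beta_2,\epsilon$, on fresh batches of size $B$. At step $t$, parameter $j$ has LR $\eta_jw(t/T)$.

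The schedule $w\ge0$ is continuous, has bounded variation, and satisfies $\int_0^1w=1$. We assume $w(s)=\Theta((1-s)^p)$ on $[1/2,1]$ for some $p\ge0$, and set

$$q=1/(p+1).$$

Thus $q=1$ for a constant LR, $q=1/2$ for linear decay to zero, and $q=1/3$ for cosine decay to zero. Warmup is allowed.

**Notation.** We fix $L\ge1$, $S\ge2$, $d_h$, the schedule, and an exponent $\gamma$ with $2\le m\le d^\gamma$. Positive constants $c,C$ may depend on these. Put $\Lambda=\Gamma e^{\sqrt{\log d}}$. We write $u\lesssim v$ if $u\le\Lambda^Cv$, and $u\approx v$ if $u\lesssim v\lesssim u$. Under Zipf's law, this hides factors $d^{o(1)}$. For symmetric matrices, $\lesssim$ refers to the semidefinite order. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$.

## 3 Theoretical Analysis

### 3.1 Adam near convergence

Let $F$ be the Fisher matrix at the teacher:

$$v^\top Fv=\mathbb E_{x\sim\mathcal D}\,\mathrm{Var}_{k\sim p_{\theta^*}(\cdot|x)}\big(\partial_vf_k(x)\big).\tag{2}$$

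It is both the Hessian of $\mathcal E$ and the covariance of a one-example gradient. Write $J=F^{1/2}$, with columns $J_j$, and let $J_b$ collect the columns of group $b$. The gradient noise of parameter $j$ is $\nu_j=\|J_j\|$. Let $\Sigma$ be the diagonal matrix of standard deviations of $\xi$.

**Proposition 1 (Limiting risk).** *Fix $d,m$, a teacher at which the network is smooth, $B\ge1$, $\beta_1\in[0,1)$, $N>0$, and numbers $\kappa_j>0$. Take*

$$T=\Big\lceil\frac{N}{B\delta^2}\Big\rceil,\qquad \eta_j=\frac{\kappa_j}{T\sqrt B},\qquad 0<1-\beta_2=o(\delta).\tag{3}$$

*As $\delta\to0$ and then $\epsilon\to0$, the variable $\delta^{-2}\mathcal E(\theta_T)$ converges in law to $\frac12\|U(1)\|^2$, where*

$$dU=-w(s)K\big(U\,ds+N^{-1/2}dZ\big),\qquad U(0)=J\xi,\qquad K=\sum_{j:\nu_j>0}\frac{\kappa_j}{\nu_j}J_jJ_j^\top ,\tag{4}$$

*and $Z$ is an independent standard Brownian motion. The mean of the limit is*

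$$\mathcal R(\kappa,N)=\frac12\|e^{-K}J\Sigma\|_F^2+\frac{\operatorname{tr}\psi(K)}{2N},\qquad \psi(u)=u^2\!\int_0^1w(s)^2e^{-2u\int_s^1w}\,ds.\tag{5}$$

This reduction is of a familiar type; compare the noisy quadratic model [12] and diffusion approximations of Adam [13]. We prove it in Appendix A.3.

The initial risk is $\mathcal R_0=\frac12\|J\Sigma\|_F^2$. We compare scaling rules after tuning their common multiplier. The *cost* of a vector $\eta$ of positive LRs is

$$N_\rho(\eta)=\inf\{N:\ \mathcal R(c\eta,N)\le\rho\,\mathcal R_0\text{ for some }c>0\}.$$

By (3), a run then uses $N_\rho(\eta)/\delta^2$ examples to reduce the excess loss to a fraction $\rho$ of its initial value.

The diagonal of $F$ does not determine this cost. The matrix $F$ is singular, and a group with a large LR might correct the errors of a group with a small one. We measure what cannot be corrected by the Schur complement

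$$Q_b=J_b^\top\Pi_bJ_b,$$

where $\Pi_b$ projects onto the orthogonal complement of the columns of the other two groups. Define also

$$\tau_b=\sum_{j\in b}\nu_j,\qquad \varphi_E=\frac{\sigma_W^2}{m},\qquad\varphi_H=\sigma_W^2,\qquad\varphi_W=\frac1m .$$

**Proposition 2 (Fisher matrix of a Transformer).** *There are constants $c_0,C_0>0$ such that, under Assumption 1, the following hold for each group $b$, with probability $1-o(1)$ over the teacher as $d\to\infty$.*

1. *$\|J_b\|_F^2\approx n_b\varphi_b$ and $\tau_b\approx n_b\sqrt{\varphi_b}$.*
2. *If $m\ge C_0d$, then $Q_b$ has at least $c_0n_b$ eigenvalues $\gtrsim\varphi_b$.*

The proof is in Appendix A.4. Part 1 gives

$$\sigma_b^2n_b\varphi_b\approx\mathcal R_0\approx d\sigma_W^2\qquad\text{for every }b.\tag{6}$$

### 3.2 Optimal learning rates

The results below hold on the event of Proposition 2. We take $\rho=\Lambda^{-C_1}$, where $C_1$ is any sufficiently large constant. The exponents hidden in these results may depend on $C_1$, but not on the LRs.

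**Theorem 1 (Cost of every scaling rule).** *Let $m\ge C_0d$.*

1. *For blockwise LRs $\eta=(\eta_E,\eta_H,\eta_W)$, put $\lambda_b=\eta_b\sqrt{\varphi_b}$ and $\lambda_{\min}=\min_b\lambda_b$. Then*

$$N_\rho(\eta)\approx\frac1{\mathcal R_0}\left[md\Big(\frac{\lambda_E}{\lambda_{\min}}\Big)^q+d^2\Big(\frac{\lambda_H}{\lambda_{\min}}\Big)^q+md\Big(\frac{\lambda_W}{\lambda_{\min}}\Big)^q\right].\tag{7}$$

2. *For any assignment of LRs to individual parameters, $N_\rho(\eta)\gtrsim md/\mathcal R_0$.*

The formula has a simple reading. Adam divides each gradient by its noise level, so a parameter with curvature $\varphi_b$ relaxes at a speed proportional to $\lambda_b$. The slowest group sets the length of the run. Each faster group adds noise in proportion to its number of parameters.

**Corollary 1 (The $\sqrt d$-rule).** *Let $m\ge C_0d$, $\sigma_W=d^{-1/2}$ and $\eta_H=\eta_W$. With $r=\eta_E/\eta_H$,*

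$$\boxed{\;N_\rho(\eta)\approx md\,\max\Big(\frac r{\sqrt d},\frac{\sqrt d}{r}\Big)^q.\;}$$

*Moreover, every such run (3) that reaches the target with $N\lesssim md$ has*

$$\eta_E\approx\bar\eta\,d^{-1/2},\qquad\eta_H=\eta_W\approx\bar\eta\,d^{-1},\qquad\text{where }\ \bar\eta=\delta^2\sqrt{B/m}.\tag{8}$$

The three width exponents in (8) are those of LVP. In [1], the hidden and output exponents were taken from $\mu$P on empirical grounds. Here all three follow from minimizing the loss.

**Corollary 2 (Three free LRs).** *Let $m\ge C_0d$. For any $\sigma_W$ in our range, blockwise LRs have the optimal cost $\approx md/\mathcal R_0$ if and only if*

$$\frac{\eta_W}{\eta_E}\approx\sigma_W\qquad\text{and}\qquad \sqrt m\Big(\frac dm\Big)^{1/q}\lesssim\frac{\eta_E}{\eta_H}\lesssim\sqrt m .$$

This interval always contains $\sqrt d$, and it shrinks to $\sqrt d$ when $m=\Theta(d)$. Under Zipf's law, $\sqrt d$ is therefore the only power of the width that is an optimal ratio for all large vocabularies.

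**Interpolation between regimes.** For small $m$, the groups may be able to replace one another, so Proposition 2(2) is unavailable. We can still identify an optimal rule: give each group the same value of $\eta_b\tau_b$.

**Theorem 2 (Every vocabulary size).** *Let the schedule be constant and let $2\le m\le d^\gamma$. The rule*

$$\eta^\star_E:\eta^\star_H:\eta^\star_W=\frac d{\sqrt m}:1:\frac{d\sigma_W}{\sqrt m}\tag{9}$$

*satisfies $N_{3\rho}(\eta^\star)\lesssim N_\rho(\eta)$ for all blockwise $\eta$. Among LRs with $\eta_H=\eta_W$, the same holds for the ratio*

$$\eta^\star_E/\eta^\star_H=d/\sqrt m+1/\sigma_W.\tag{10}$$

For bounded $m$ and $\sigma_W=1/d$, rule (9) gives the $\mu$P ratios $d:1:1$, without any alignment assumption. For $\sigma_W=d^{-1/2}$, ratio (10) equals $\sqrt{d+d^2/m}$ up to a factor $\sqrt2$. It decreases from $d$ to $\sqrt d$ as the vocabulary grows. The same expression, up to constants, appears in [1] as the size of a single update. Balancing the contributions of layers is also a design principle in [15]; here it is shown to be optimal.

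**What about token frequencies?** Theorem 1(2) covers every frequency-dependent choice of LRs. Under Zipf's law, such choices save at most a factor $d^{o(1)}$. The bound is statistical: it is the Bayes risk of the Gaussian estimation problem underlying (4).

**Other architectures.** The proofs of both theorems use the network only through Proposition 2. They apply to any smooth teacher with these two properties.

## 4 Comparison of Parametrizations

Table 1 evaluates (7) for the rules in use.

| Rule | $\sigma_W$ | $\eta_E:\eta_H:\eta_W$ | Examples needed, relative to the optimum |
|---|---|---|---|
| SP | $d^{-1/2}$ | $1:1:1$ | $d^{q/2}$ |
| $\mu$P LRs, SP output scale | $d^{-1/2}$ | $d:1:1$ | $d^{q/2}$ |
| $\mu$P | $d^{-1}$ | $d:1:1$ | $\max(1,d/\sqrt m)^q$ |
| $\sqrt d$-rule | $d^{-1/2}$ | $\sqrt d:1:1$ | $1$ |

*Table 1: Costs for $m\ge C_0d$, up to powers of $\Lambda$. Each rule is compared with the best LRs for the same teacher.*

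Under Zipf's law, $\mu$P is polynomially suboptimal for $C_0d\le m\le d^{2-c}$. Decay reduces the price of a wrong ratio. In the first two rows, it falls from $d^{1/2}$ to $d^{1/4}$ with linear decay and to $d^{1/6}$ with cosine decay.

We ran no new experiments. The width exponents in (8) agree with the fixed-vocabulary sweeps in [1]. Those sweeps start from scratch and fix the number of steps, so they are not a direct test of the theorem.

## 5 Discussion and Limitations

Near convergence, the $\sqrt d$-rule reaches a given loss with as few examples as any choice of LRs, up to subpolynomial factors. At large vocabulary, the two conventional ratios can need polynomially more.

Our results are local. We send $\delta\to0$, and hence $T\to\infty$, before letting the width grow, and we optimize LRs within the scaling (3). We do not analyze feature learning from an independent initialization, which may favor a larger embedding LR [6]. The initial error is isotropic within each group. An error confined to a few hidden directions could lead to other exponents.

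The teacher is Gaussian, with the unit-variance embeddings of SP and $\mu$P. We therefore justify the LRs of LVP, but not its smaller embedding initialization. Depth and context length are fixed, $\beta_2$ tends to one, and there is no weight decay. For a Zipf exponent $a>1$, the bounds are tight only up to $m^{O(a-1)}$. Finally, the subpolynomial factors need not be small at practical widths.

## References

1. S. Hayou, L. Liu. Optimal embedding learning rate in LLMs: the effect of vocabulary size. arXiv:2506.15025.
2. G. Yang et al. Tensor Programs V: tuning large neural networks via zero-shot hyperparameter transfer. arXiv:2203.03466.
3. G. Yang, E. Littwin. Tensor Programs IVb: adaptive optimization in the infinite-width limit. arXiv:2308.01814.
4. C. Blake et al. u-$\mu$P: the unit-scaled maximal update parametrization. arXiv:2407.17465.
5. K. Everett et al. Scaling exponents across parameterizations and optimizers. arXiv:2407.05872.
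6. D. S. Kalra, M. Barkeshli. Quantifying hyperparameter transfer and the importance of embedding layer learning rate. arXiv:2605.21486.
7. A. Kosson et al. Weight decay may matter more than $\mu$P for learning rate transfer in practice. arXiv:2510.19093.
8. S. Hayou. A proof of learning rate transfer under $\mu$P. arXiv:2511.01734.
9. G. G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz, D. Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.
10. A. Benhaim, F. Bach, F. Kunstner. The cross-entropy gap: scaling laws for sign descent and gradient descent. arXiv:2612.02334.
11. J. Wang et al. The sharpness disparity principle in Transformers for accelerating language model pre-training. arXiv:2502.19002.
12. G. Zhang et al. Which algorithmic choices matter at which batch sizes? Insights from a noisy quadratic model. NeurIPS, 2019.
13. S. Malladi, K. Lyu, A. Panigrahi, S. Arora. On the SDEs and scaling rules for adaptive gradient algorithms. NeurIPS, 2022.
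14. J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
15. L. Chizat, P. Netrapalli. The feature speed formula. NeurIPS, 2024.
16. S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization. IEEE J. Sel. Areas Inf. Theory, 2020.
17. T. Tao, V. Vu. Random matrices: universality of ESDs and the circular law. Ann. Probab., 2010.
18. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.

## Appendix A: Proofs

We first derive the theorems from Propositions 1 and 2, and then prove the propositions.

### A.1 Proof of Theorem 1 and its corollaries

The function $\psi$ satisfies

$$c\min(u^2,u^q)\le\psi(u)\le Cu^q.\tag{11}$$

This is immediate for $u\le1$. For $u\ge1$, the range $s\le1/2$ in (5) contributes $O(u^2e^{-cu})$. The range $s\ge1/2$ contributes $\Theta(u^q)$, by the substitution $v=u(1-s)^{p+1}$.

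In Steps 1–3, $\kappa$ is blockwise and $\lambda_b=\kappa_b\sqrt{\varphi_b}$. The exponents hidden in these steps do not depend on $C_1$.

**Step 1: upper bound.** This step resembles the analysis of AdaGrad [14]. Since $J_jJ_j^\top\preceq(\nu_j/\kappa_j)K$ and $ue^{-2u}\le1$, we have $\|e^{-K}J_j\|^2\le\nu_j/\kappa_j$. By Proposition 2(1) and (6),

$$\|e^{-K}J\Sigma\|_F^2\le\sum_b\frac{\sigma_b^2\tau_b}{\kappa_b}\lesssim\frac{\mathcal R_0}{\lambda_{\min}}.$$

The nonzero eigenvalues of $K$ are those of the Gram matrix of the vectors $\sqrt{\kappa_j/\nu_j}\,J_j$, whose diagonal entries are $\kappa_j\nu_j$. Using the concavity of $u^q$ twice,

$$\operatorname{tr}K^q\le\sum_j(\kappa_j\nu_j)^q\le\sum_bn_b(\kappa_b\tau_b/n_b)^q\lesssim\sum_bn_b\lambda_b^q.$$

Hence

$$\mathcal R(\kappa,N)\lesssim\frac{\mathcal R_0}{\lambda_{\min}}+\frac1N\sum_bn_b\lambda_b^q.\tag{12}$$

**Step 2: every group must move.** Fix $b$. Let $\Pi$ project onto the top $\lceil c_0n_b\rceil$ left singular vectors of $\Pi_bJ_b$. By Proposition 2(2), $\|\Pi J_b\|_*\gtrsim n_b\sqrt{\varphi_b}$.

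We have $\Pi J_j=0$ for $j\notin b$, so $\operatorname{tr}(\Pi K)\le\kappa_b\tau_b$. Using $(1-e^{-u})^2\le u$,

$$
\begin{aligned}
\|\Pi J_b\|_*&\le\|\Pi e^{-K}J_b\|_*+\|\Pi(I-e^{-K})J_b\|_*\\
&\le\sqrt{n_b}\,\|e^{-K}J_b\|_F+\sqrt{\operatorname{tr}(\Pi K)}\,\|J_b\|_F\\
&\lesssim n_b\sqrt{\varphi_b}\,\Big(\sqrt{\mathcal R/\mathcal R_0}+\sqrt{\lambda_b}\Big).
\end{aligned}
$$

The last line uses $\sigma_b^2\|e^{-K}J_b\|_F^2\le2\mathcal R$ and (6). If $\mathcal R\le\rho\mathcal R_0$ and $C_1$ is large enough, it follows that $\lambda_b\gtrsim1$.

**Step 3: every moving group adds noise.** Since $J_b^\top J_b\succeq Q_b$, the matrix $J_b$ has at least $c_0n_b$ singular values $\gtrsim\sqrt{\varphi_b}$. By Markov's inequality and Proposition 2(1), all but $c_0n_b/2$ of its columns satisfy $\nu_j\lesssim\sqrt{\varphi_b}$.

Let $J'$ consist of these columns. It retains at least $c_0n_b/2$ singular values $\gtrsim\sqrt{\varphi_b}$, and $K\gtrsim\kappa_b\varphi_b^{-1/2}J'J'^\top$. Thus $K$ has at least $c_0n_b/2$ eigenvalues $\gtrsim\lambda_b$. With Step 2 and (11), we obtain

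$$\mathcal R(\kappa,N)\le\rho\mathcal R_0\quad\Longrightarrow\quad\lambda_{\min}\gtrsim1\ \text{ and }\ N\gtrsim\frac1{\rho\mathcal R_0}\sum_bn_b\lambda_b^q.\tag{13}$$

This gives the lower bound in (7). For the upper bound, choose the common multiplier so that $\lambda_{\min}=\Lambda^C/\rho$ with $C$ large, and apply (12).

**Step 4: arbitrary LRs.** Define the observation process $X(s)=sU(0)+N^{-1/2}Z(s)$. By (4), the process $V=U(0)-U$ solves $dV=wK(dX-V\,ds)$ with $V(0)=0$. So $V(1)$ is an estimator of $U(0)$ based on $X$, and its error is $U(1)$.

The prior of $U(0)$ is Gaussian with covariance $\Omega=J\Sigma^2J^\top$. Its posterior covariance is $\Omega(I+N\Omega)^{-1}$. Therefore, for every $\kappa$,

$$\mathcal R(\kappa,N)\ge\tfrac12\operatorname{tr}\Omega(I+N\Omega)^{-1}.$$

The matrix $\Omega\succeq J_EJ_E^\top$ has at least $c_0md$ eigenvalues $\gtrsim\mathcal R_0/(md)$. Hence $\mathcal R\gtrsim\min(\mathcal R_0,md/N)$, which proves part 2 for large $C_1$. ∎

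**Proof of Corollary 1.** Here $\mathcal R_0\approx1$ and $\lambda_E:\lambda_H:\lambda_W=r/\sqrt d:\sqrt{m/d}:1$. The hidden term in (7) is at most the output term, because $d^2(m/d)^{q/2}\le md$. This gives the cost.

If a successful run has $N\lesssim md$, then (13) forces $N\approx md$ and $\lambda_E\approx\lambda_W\approx1$. Thus $\kappa_E\approx\sqrt{md}$ and $\kappa_W\approx\sqrt m$. By (3), $\eta_b\sim\kappa_b\delta^2\sqrt B/N$ as $\delta\to0$, which gives (8). ∎

**Proof of Corollary 2.** The bracket in (7) is $\approx md$ exactly when $\lambda_E\approx\lambda_W$ and $1\lesssim\lambda_H/\lambda_E\lesssim(m/d)^{1/q}$. Substitute $\lambda_W/\lambda_E=\eta_W/(\sigma_W\eta_E)$ and $\lambda_H/\lambda_E=\sqrt m\,\eta_H/\eta_E$. ∎

### A.2 Proof of Theorem 2

Here $\psi(u)=\frac u2(1-e^{-2u})$. Suppose that $\kappa$ is blockwise and $\mathcal R(\kappa,N)\le\rho\mathcal R_0$.

**Step 1: the noise of a successful run.** Let $\Pi$ be the spectral projector of $K$ on $[1,\infty)$. The first term of (5) gives $\sigma_b^2\|(I-\Pi)J_b\|_F^2\le2e^2\rho\mathcal R_0$. By Cauchy–Schwarz, (6) and Proposition 2(1), for large $C_1$,

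$$\sum_{j\in b}\|(I-\Pi)J_j\|\le\tau_b/2.$$

We also have $\|\Pi J_j\|^2/\nu_j\ge\nu_j-\|(I-\Pi)J_j\|$, and $\psi(u)\ge u/3$ for $u\ge1$. Hence

$$2N\rho\mathcal R_0\ge\operatorname{tr}\psi(K)\ge\tfrac13\operatorname{tr}(\Pi K)\ge\tfrac16\sum_b\kappa_b\tau_b.\tag{14}$$

**Step 2: comparison with the balanced rule.** Put $M=2/\rho$. Let $\kappa'$ be the smallest multiple of $\eta^\star$ with $\kappa'\ge M\kappa$ entrywise, and let $K'$ be its matrix in (4).

Under (9), the three numbers $\kappa'_b\tau_b$ are equal up to $\approx$, and one of them equals $M\kappa_b\tau_b$. Thus $\operatorname{tr}K'=\sum_b\kappa'_b\tau_b\lesssim M\sum_b\kappa_b\tau_b$. The same holds under (10), treating $H$ and $W$ as one group, since $(\tau_H+\tau_W)/\tau_E\approx d/\sqrt m+1/\sigma_W$. By (14), some $N'\lesssim N$ satisfies $\operatorname{tr}\psi(K')/(2N')\le\rho\mathcal R_0$.

Next, $(I-e^{-K})^2\preceq K\preceq K'/M$, so $\|e^{-K'}(I-e^{-K})\|_{\rm op}^2\le1/(2eM)$. Splitting $I=e^{-K}+(I-e^{-K})$ gives

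$$\|e^{-K'}J\Sigma\|_F\le\|e^{-K}J\Sigma\|_F+\frac{\|J\Sigma\|_F}{\sqrt{2eM}}\le2\sqrt{\rho\mathcal R_0}.$$

Therefore $\mathcal R(\kappa',N')\le3\rho\mathcal R_0$. ∎

### A.3 Technical result for Adam: proof of Proposition 1

In this subsection, constants may depend on everything except $\delta$. Condition on $\xi$, set $z_t=(\theta_t-\theta^*)/\delta$, and stop the process when $\|z_t\|$ first exceeds a fixed level $M$. There are finitely many possible examples, so until then the minibatch gradient is

$$g_t=\zeta_t+\delta\mathcal H_tz_{t-1}+O(\delta^2).$$

The pairs $(\zeta_t,\mathcal H_t)$ are i.i.d. and bounded, with $\mathbb E\zeta_t=0$, $\operatorname{Cov}\zeta_t=F/B$ and $\mathbb E\mathcal H_t=F$.

Let $a_t,v_t$ be Adam's moment estimates, with hats denoting bias correction, and let $w_t=w(t/T)$. Then

$$z_t-z_{t-1}=-\frac{w_t}{T\delta}P_t\hat a_t,\qquad P_t=\operatorname{diag}\frac{\kappa_j}{\sqrt B\,(\sqrt{\hat v_{t,j}}+\epsilon)}.$$

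The matrices $P_t$ are bounded, and $1/(T\delta)=O(\delta)$. Put $P=\operatorname{diag}\big(\kappa_j/(\nu_j+\sqrt B\epsilon)\big)$.

**Step 1: the preconditioner.** We have $\hat v_t=(1-\omega_t)\hat v_{t-1}+\omega_tg_t^2$, where

$$\omega_t=\frac{1-\beta_2}{1-\beta_2^t}\le\frac1t+1-\beta_2.$$

So $\hat v_t$ is an average of $g_1^2,\dots,g_t^2$ with weights at most $\omega_t$, and $g_i^2=\zeta_i^2+O(\delta)$. By Hoeffding's inequality and a union bound, $\hat v_{t,j}\to\nu_j^2/B$ in probability, uniformly over $t\ge\delta^{-1/2}$. In the same sense, $P_t\to P$.

If $\nu_j>0$, the increments of $(P_t)_{jj}$ on this range are $O(\omega_t)$ with probability tending to one. If $\nu_j=0$, then $g_{t,j}=O(\delta)$ and the increments are $O(\delta\sqrt{\omega_t})$. Since $T=O(\delta^{-2})$ and $1-\beta_2=o(\delta)$,

$$\delta\sum_t\|P_t-P_{t-1}\|\to0\quad\text{in probability}.\tag{15}$$

**Step 2: momentum.** We have $\hat a_t=a_t+O(\beta_1^t)$ and $a_t=g_t-\frac{\beta_1}{1-\beta_1}(a_t-a_{t-1})$, with $a_t$ bounded. Sum by parts, using (15) and the bounded variation of $w$. This replaces $P_t\hat a_t$ by $P_{t-1}g_t$ in the summed updates, with an error that is uniformly $o_{\mathbb P}(1)$.

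**Step 3: the limit.** The stopped martingales

$$\frac1{T\delta}\sum_{i\le t}w_i(P_{i-1}-P)\zeta_i,\qquad \frac1T\sum_{i\le t}w_iP_{i-1}(\mathcal H_i-F)z_{i-1}$$

have vanishing second moments. By Doob's inequality and Step 1, uniformly in $t$,

$$z_t=\xi-\frac1T\sum_{i\le t}w_iP\big(Fz_{i-1}+\zeta_i/\delta\big)+o_{\mathbb P}(1).$$

By Donsker's theorem, $(T\delta)^{-1}\sum_{i\le sT}w_i\zeta_i$ converges in law to $N^{-1/2}J^\top\int_0^sw\,dZ$. By Gronwall's inequality, the solution of the linear equation depends continuously on this path. Its supremum is tight, so the probability of stopping vanishes as $\delta\to0$ and then $M\to\infty$.

Hence $Jz_{\lfloor sT\rfloor}$ converges to the solution of (4) with $JPJ^\top$ in place of $K$. This matrix tends to $K$ as $\epsilon\to0$. Finally, $\mathcal E(\theta_T)=\frac{\delta^2}2\|Jz_T\|^2+O_{\mathbb P}(\delta^3)$. Solving (4) and applying the Itô isometry gives (5). ∎

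### A.4 Technical results for the Fisher matrix: proof of Proposition 2

An event is *overwhelming* if its failure probability decays faster than every power of $d$. We may intersect polynomially many such events, and there are only $m^S\le d^{\gamma S}$ contexts. We use three standard facts.

- **(M1)** Adding a matrix of rank $k$, or projecting out a subspace of dimension $k$, reduces the number of singular values above any threshold by at most $k$.
- **(M2)** A $d\times d$ matrix with nuclear norm at least $cd$ and squared Frobenius norm at most $Cd$ has at least $c^2d/(4C)$ singular values at least $c/2$. This follows from Cauchy–Schwarz.
- **(M3)** For $n\ge d$, the singular values of a $d\times n$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$ [18].

#### A.4.1 The forward pass

Let $y_l(x)$ be the last row of $Y_l(x)$, and write $y=y_{2L}$.

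**Lemma 1.** *The following hold overwhelmingly, for all $l,x,x'$.*

*(a) Every row of $Y_l(x)$ has squared norm in $[d/2,Cd]$ and entries $O(\log d)$. For every token $i$, $\langle y_l(x),E_i\rangle=d\,(\mathbf 1\{x_S=i\}+o(1))$.*

*(b) If $x,x'$ share no token, inner products between rows of $Y_l(x)$ and $Y_l(x')$ are $O(d^{3/5})$.*

*(c) Let $l\ge1$. Suppose that $x_S\ne x'_S$, or that $x_1$ occurs once in $x$ and not in $x'$. Then the cosine between $y_l(x)$ and $y_l(x')$ has absolute value at most $1-c$.*

*(d) We have $\|\partial_jy(x)\|\le C$ for $j\in E$ and $\|\partial_jy(x)\|\le(\log d)^C$ for $j\in H$. The diagonal entries of $\partial y(x)/\partial E_{x_S}$ are $1+o(1)$.*

*Proof.* Each $\Psi_l(\bar Y)$ concatenates $\Theta(d)$ *units* of the form $\mathsf a(\bar YA)\,\bar YV$. Here $A,V$ are independent Gaussian matrices with a bounded number of columns. For a head, $\mathsf a$ is the $S\times S$ attention matrix. For a neuron, it is the diagonal matrix of gates. In both cases, $\mathsf a$ and its first derivatives grow at most linearly.

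Conditionally on the lower layers, the following hold overwhelmingly.

**(G1)** The units are i.i.d. functions of Gaussian vectors of bounded dimension and variance. By Rosenthal's inequality with arbitrarily high moments, an average over units of a function of polynomial growth is within $d^{-2/5}$ of its mean.

**(G2)** For vectors $u,u',z$ independent of $O_l$,

$$|\langle uO_l,u'O_l\rangle-\langle u,u'\rangle|\le d^{-2/5}\|u\|\|u'\|,\qquad|\langle uO_l,z\rangle|\le d^{-2/5}\|u\|\|z\|.$$

At the input, $\langle E_i,E_{i'}\rangle=d\,\mathbf 1\{i=i'\}+O(d^{3/5})$. By (G1), rows of $\Psi_l$ have squared norm $O(d)$. By (G2), each inner product between residual rows then changes at sublayer $l$ by the corresponding inner product of rows of $\Psi_l$, plus $O(d^{3/5})$.

*(a)* The norm bounds follow by induction, and the inner products with $E_i$ follow from (G2). Each entry of $Y_l$ is a sum of $l+1$ conditionally Gaussian variables with bounded variance.

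*(b)* Average the inner product of two outputs of a unit over $V$, and then over $A$. The result is a combination, with bounded coefficients, of inner products between rows of $\bar Y_{l-1}(x)$ and $\bar Y_{l-1}(x')$, divided by $d$. By induction it is $O(d^{-2/5})$. Now apply (G1).

*(c)* By (a), it suffices to show $\|y_l(x)-ty_l(x')\|\ge c\sqrt d$ for bounded $t$. Taking the inner product with $E_{x_S}$ proves this if $x_S\ne x'_S$, or if $t$ is bounded away from $1$. By the triangle inequality, it remains to treat $t=1$ under the hypothesis on $x_1$.

In the first sublayer, the last rows of a head differ by $uV$, where

$$u=\sum_s\mathsf a_{Ss}\bar E_{x_s}-\sum_s\mathsf a'_{Ss}\bar E_{x'_s},\qquad\langle u,\bar E_{x_1}\rangle=d\,(\mathsf a_{S1}+o(1)).$$

Queries and keys have bounded dimension and variance, so $\mathbb E\,\mathsf a_{S1}^2\ge c$. Thus $\mathbb E\|uV\|^2\ge c$, and (G1) and (G2) give $\|y_1(x)-y_1(x')\|^2\ge cd$. Later sublayers reduce this squared distance by at most $o(d)$.

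*(d)* Let $\dot Y_{l-1}$ be a derivative with respect to a weight below sublayer $l$. It is independent of the weights of that sublayer. By (a), normalization has a bounded derivative. The derivatives of the units are therefore conditionally i.i.d., with every $L^k$ norm of order $\|\dot Y_{l-1}\|_F/\sqrt d$. By (G1) and (G2), the increment $\dot\Psi_lO_l$ has norm $O(\|\dot Y_{l-1}\|_F)$ and entries $o(\|\dot Y_{l-1}\|_F)$.

For an embedding entry $E_{ia}$, we start with $\|\dot Y_0\|_F\le\sqrt S$. If $i=x_S$, the last row of $\dot Y_0$ is the $a$-th basis vector. This proves both embedding claims.

A hidden weight in sublayer $l$ directly affects one unit, or one column of $Y_l$. Entries of $\bar Y_{l-1}$ and all preactivations are $O(\log d)$, and rows of $O_l$ have bounded norm. So $\|\dot Y_l\|_F\le(\log d)^C$, and the same propagation applies. ∎

The derivative of the final normalization is

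$$\partial h=c_x\,\partial y\,(I-h^\top h/d),\qquad c_x=\sqrt d/\|y(x)\|=\Theta(1).\tag{16}$$

By Lemma 1(d), the matrix $\partial y/\partial E_{x_S}$ has trace at least $d/2$ and squared Frobenius norm at most $Cd$. By (M2), (M1) and (16),

$$\partial h(x)/\partial E_{x_S}\ \text{ has at least }cd\text{ singular values at least }c.\tag{17}$$

#### A.4.2 Proof of Proposition 2(1)

The entries of $h(x)W$ are Gaussian with variance at most $1$. With probability $1-o(1)$, they are all $O(\sqrt{\log d})$. Then $p_{\theta^*}(k|x)\gtrsim1/m$ for all $x,k$.

Let $\tilde F$ be defined by (2) with $x$ and $k$ uniform. Since $\mathrm{Var}_p(g)=\min_t\sum_kp_k(g_k-t)^2$, Assumption 1 gives

$$F\gtrsim\tilde F.\tag{18}$$

**Upper bounds.** The matrix $W$ is independent of $h$. Lemma 1(d) therefore gives $|\partial_jf_k(x)|\lesssim\sigma_W$ for $j\in E\cup H$, overwhelmingly. A context involves at most $Sd$ embedding entries, and $\|J_W\|_F^2\le\mathbb E\|h\|^2=d$. Hence $\|J_b\|_F^2\lesssim n_b\varphi_b$ for all three groups.

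A given token occurs in a uniform context with probability at most $S/m$, and entries of $h$ are $O(\log d)$. Thus also $\tilde F_{jj}\lesssim\varphi_b$ for every $j\in b$.

**Lower bounds.** We claim that $\sum_{j\in b}\tilde F_{jj}\ge cn_b\varphi_b$. For $b=W$, the sum equals $d(1-1/m)$. For $b\in\{E,H\}$, it equals

$$\tfrac12\,\mathbb E_{x,k,k'}\|D_x(W_{\cdot k}-W_{\cdot k'})\|^2,$$

where $x,k,k'$ are independent and uniform, and $D_x$ has rows $\partial_jh(x)$, $j\in b$.

For $b=E$, (17) gives $cd$ singular values of $D_x$ that are at least $c$. For $b=H$, let $\phi(x)$ be the last row of $\Psi_{2L}$. By (G1), $\|\phi(x)\|^2\ge cd$. By (16), the rows of $D_x$ belonging to $O_{2L}$ then give $d-1$ singular values at least $c\sqrt d$. In both cases, $D_x$ is independent of $W$, so chi-squared concentration for $k\ne k'$ proves the claim.

By (18) and the bound on $\tilde F_{jj}$,

$$\tau_b\gtrsim\sum_{j\in b}\tilde F_{jj}^{1/2}\gtrsim\varphi_b^{-1/2}\sum_{j\in b}\tilde F_{jj}\gtrsim n_b\sqrt{\varphi_b}.$$

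The two remaining inequalities follow from $\tau_b^2\le n_b\|J_b\|_F^2$. ∎

#### A.4.3 Proof of Proposition 2(2)

For each group, we choose inputs and outputs on which the other groups have too few parameters to imitate it. We then average over relabelings of the vocabulary.

**Step 1: reduction to designs.** A *design* consists of a list $\mathcal X$ of contexts, each with distinct tokens, and a set $\mathcal Y$ of output tokens. Define $F^{\mathcal X,\mathcal Y}$ by (2), with $x$ uniform on $\mathcal X$ and $k$ uniform on $\mathcal Y$. This is the Gram matrix of the Jacobian of the logits centered over $\mathcal Y$, divided by $|\mathcal X||\mathcal Y|$.

Relabel the input and output tokens by independent uniform permutations. Each context becomes uniform among those with distinct tokens, so its probabilities are at most $2m^{-S}$. By the law of total variance, the average of $F^{\mathcal X,\mathcal Y}$ is at most $2\tilde F$.

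For $v$ supported on group $b$,

$$v^\top Q_bv=\min_{v'}\,(v+v')^\top F(v+v'),$$

where $v'$ is supported on the other groups. The Schur complement is thus monotone and concave in $F$. With (18), we obtain $Q_b\gtrsim\mathbb E\,Q_b^{\mathcal X,\mathcal Y}$, the average being over relabelings.

It suffices to find a design for which, with probability $1-o(1)$,

$$Q_b^{\mathcal X,\mathcal Y}\text{ has at least }cn_b\text{ eigenvalues at least }c\varphi_b.\tag{19}$$

Indeed, the probability of (19) is the same for all relabelings. By Markov's inequality, (19) holds for at least half of them with probability $1-o(1)$. Averaging the corresponding spectral projectors gives $Q_b\gtrsim\varphi_b\bar\Pi$, where $0\preceq\bar\Pi\preceq I$ and $\operatorname{tr}\bar\Pi\ge cn_b/2$. Such a matrix has at least $cn_b/4$ eigenvalues at least $c/4$.

Below, $\mathsf H$ has rows $h(x)$, $x\in\mathcal X$. The matrix $\tilde W$ consists of the columns of $W$ in $\mathcal Y$, minus their mean. If $|\mathcal Y|=2d$, it has the singular values of a $d\times(2d-1)$ Gaussian matrix. By (M3), all of them are at least $c\sigma_W\sqrt d$.

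**Step 2: the embedding group.** Fix a prefix of $S-1$ distinct tokens, and let the last token range over all remaining tokens. Take $|\mathcal Y|=2d$.

The Jacobian with respect to the embeddings of these last tokens is block diagonal, with blocks $(\partial h(x)/\partial E_{x_S})\tilde W$. By (17), it has at least $cmd$ singular values at least $c\sigma_W\sqrt d$. The other groups have at most $n_H+2d^2$ parameters affecting this design. For $C_0$ large, this is at most $cmd/2$. Apply (M1) and divide the squared singular values by $|\mathcal X||\mathcal Y|\le2md$. This proves (19).

**Step 3: the output group.** Use a fixed prefix, $d$ different last tokens, and $\mathcal Y=[m]$. Let $E'$ contain the embeddings of the last tokens. Lemma 1(a) gives $\operatorname{tr}(\mathsf HE'^\top)\ge cd^2$, while (M3) gives $\|E'\|_{\rm op}\le3\sqrt d$. Hence $\|\mathsf H\|_*\ge cd^{3/2}$. Since $\|\mathsf H\|_F^2=d^2$, (M2) shows that $\mathsf H$ has at least $cd$ singular values at least $c\sqrt d$.

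The Jacobian with respect to $W$ repeats each of them $m-1$ times. The other groups have at most $n_H+(d+S)d$ relevant parameters. For $C_0$ large, (M1) and division by $|\mathcal X||\mathcal Y|=md$ prove (19).

**Step 4: a design for the hidden group.** We need many contexts built from few tokens. Let $k_0=32S$. A *cell* consists of $k_0$ prefixes and $k_0$ last tokens, with all $k_0S$ tokens distinct. It supplies the $k_0^2$ contexts obtained by combining them. Take $\lceil8d/k_0^2\rceil$ disjoint cells and $|\mathcal Y|=2d$. This gives $n$ contexts, with $8d\le n\le8d+k_0^2$, using at most $d/2$ tokens for large $d$.

Let $\Phi\in\mathbb R^{n\times4d}$ have rows $\phi(x)$. We show that, with probability $1-o(1)$,

$$\Phi\text{ has at least }2d\text{ singular values at least }c\sqrt d.\tag{20}$$

Condition on the layers below the last MLP. Let $G$ be the matrix of cosines between the vectors $y_{2L-1}(x)$. By Lemma 1, its off-diagonal entries have absolute value at most $1-c$ within cells and $O(d^{-2/5})$ between cells. Hence $\|G\|_{\rm op}=O(d^{3/5})$. Also, $G^{\odot k}\succeq I/2$ for every sufficiently large constant $k$, by diagonal dominance.

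The columns of $\Phi$ are i.i.d. copies of $\mathrm{silu}(g)\odot g'$, where $g,g'$ are independent $\mathcal N(0,G)$ vectors. As in [16], expand silu in normalized Hermite polynomials, with coefficients $\mathsf c_k$. The second-moment matrix of a column is

$$\sum_{k\ge0}\mathsf c_k^2\,G^{\odot(k+1)}\succeq cI.$$

The inequality holds because every term is positive semidefinite and infinitely many $\mathsf c_k$ are nonzero.

Let $\Delta_u$ be the distance from column $u$ to the span of the others. That span has dimension at most $n/2$. Conditionally on the other columns, $\mathbb E\Delta_u^2\ge cd$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}\Delta_u\le C\|G\|_{\rm op}\,\mathbb E\max_x\big(g_x^2+g_x'^2\big)=O(d^{3/5}\log d).$$

So $\Delta_u^2\ge cd/2$ with probability $1-o(1)$. By Markov's inequality, this holds for at least $3d$ columns with probability $1-o(1)$.

Keep $3d$ such columns. Discarding the others can only increase their distances. For a matrix with linearly independent columns, the sum of inverse squared singular values equals the sum of these inverse squared distances [17, Lemma A.4]. Here the sum is at most $6/c$. At most $d$ squared singular values can therefore be below $cd/6$, which proves (20).

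**Step 5: the hidden group.** Multiply the $n\times2d$ matrix of centered logit perturbations on the left by the projector $\Pi_0$ onto the orthogonal complement of the columns of $\mathsf H$. This is a contraction, and it annihilates every perturbation of $W$.

By (16), the resulting Jacobian with respect to $O_{2L}$ differs by a map of rank at most $n$ from

$$\dot O\longmapsto\Pi_0\operatorname{diag}(c_x)\,\Phi\,\dot O\,\tilde W.$$

The projector $\Pi_0$ removes at most $d$ dimensions. By (20), the left factor has at least $d$ singular values at least $c\sqrt d$. The displayed map is a Kronecker product, so it has at least $d^2$ singular values at least $c\sigma_Wd$.

The embeddings contribute at most $d^2/2$ parameters to this design. By (M1), at least $d^2/2-n\ge d^2/3$ of these singular values survive after projecting out their effect. Dividing the squares by $|\mathcal X||\mathcal Y|=\Theta(d^2)$ gives eigenvalues at least $c\sigma_W^2=c\varphi_H$. This proves (19) for the last group and completes the proof. ∎
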